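# How Far Beyond Procrustes? A Sharp Complexity Threshold for Aligning Low-Rank Factors by Invertible Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Li and Chi analyze balancing-free gradient descent through a distance that aligns two pairs of low-rank factors by an invertible transform. They show that an optimal alignment exists when a well-conditioned transform leaves Frobenius residuals of at most $\sqrt{\sigma_{\min}}/80$, and they derive a necessary optimality condition. We determine how far this theory extends, for factors of full column rank and a balanced reference pair. If a transform satisfies their condition with spectral-norm residuals below $\sqrt{\sigma_{\min}}/2$, then it is the unique optimal alignment, and a semidefinite program computes the distance. The constant $1/2$ is the exact computational threshold. For every $\varepsilon>0$, with the rank part of the input, the distance is NP-hard to approximate within some constant factor, even when the condition number is one and all optimal alignments have spectral-norm residuals at most $(1/2+\varepsilon)\sqrt{\sigma_{\min}}$. The column spaces in the hard instances are arbitrarily close to those of the reference. When they coincide with those of the reference, the semidefinite program is exact at every distance.

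**Keywords:** asymmetric low-rank factorization, Procrustes problem, semidefinite relaxation, hardness of approximation

## 1 Introduction

A rank-$r$ matrix $XY^\top$ determines its factors $X\in\mathbb R^{n_1\times r}$ and $Y\in\mathbb R^{n_2\times r}$ only up to the substitution $(X,Y)\mapsto(XP,YP^{-\top})$. To compare $Z=[X;Y]$ with a reference $Z_\star=[X_\star;Y_\star]$, Ma, Li and Chi [1] therefore use

$$
\operatorname{dist}^2(Z,Z_\star)=\min_{P\text{ invertible}}\ \|XP-X_\star\|_F^2+\|YP^{-\top}-Y_\star\|_F^2. \tag{1}
$$

Their main theorem says that gradient descent contracts this distance locally, without a balancing regularizer. Weighted versions of (1) have since been used to analyze scaled gradient descent [3] and general loss functions [4].

If $P$ is restricted to be orthogonal, (1) is the classical Procrustes problem, and one singular value decomposition solves it for all inputs [2]. The theory for invertible $P$ is much less complete. Let $\sigma_{\min}$ be the $r$th singular value of $X_\star Y_\star^\top$. Lemma 1 of [1] gives a minimizer when some $P$ with singular values in $[1/2,3/2]$ makes both Frobenius residuals at most $\sqrt{\sigma_{\min}}/80$. Lemma 2 of [1] gives a necessary first-order condition. These lemmas leave open when the minimizer is unique, when the condition is sufficient, and whether the distance can be computed.

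### 1.1 Why is invertible alignment harder?

Take $n_1=n_2=r=1$ and $X_\star=Y_\star=1$. Problem (1) asks for the point of a hyperbola $xy=m$ nearest to $(1,1)$. On that hyperbola,

$$
(x-1)^2+(y-1)^2=(x+y-1)^2+1-2m. \tag{2}
$$

For $m\ge1/4$ the nearest point is $x=y=\sqrt m$. For $m=(1-d^2)/4$ with $0<d<1$, this point is still stationary but is no longer optimal. There are two minimizers instead,

$$
(x,y)=\Big(\frac{1\pm d}{2},\frac{1\mp d}{2}\Big). \tag{3}
$$

So a binary choice appears as soon as the residuals exceed $1/2$, and a matrix problem can contain many such choices. Whether this makes the problem hard depends on how the choices interact.

### 1.2 This paper: where does tractability end?

The answer depends on the column spaces. If those of $X,Y$ agree with those of $X_\star,Y_\star$, then (1) is equivalent to a convex program. An arbitrarily small tilt of the column spaces can couple the choices so that they encode Max-Cut. For full-rank factors and a balanced reference, our main conclusion is the following.

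> *The distance (1) can be computed in polynomial time while the optimally aligned residuals stay below $\frac12\sqrt{\sigma_{\min}}$ in spectral norm. With any larger constant in place of $\frac12$, it has no polynomial-time approximation scheme unless P = NP.*

These results concern the distance and the alignment lemmas of [1]. They make no claim about the convergence rate of gradient descent.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. Vertical stacking is written $[X;Y]$, and $\Pi_X$ is the orthogonal projector onto the column space of $X$. A *reflection* is a symmetric orthogonal matrix. For a symmetric matrix $S$, the reflection $\operatorname{sign}(S)$ is defined spectrally, with $\operatorname{sign}(0)=1$. It is a nearest orthogonal matrix to $S$ in Frobenius norm. The symbols $C$ and $O(\cdot)$ refer to absolute constants, which may differ between occurrences.

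## 2 Main Results

Throughout, $X$ and $Y$ have full column rank. The objective in (1) then diverges as $\|P\|+\|P^{-1}\|\to\infty$, so the minimum is attained. As in [1], the reference is *balanced*:

$$
X_\star^\top X_\star=Y_\star^\top Y_\star\succ0 .
$$

The smallest eigenvalue of this matrix is $\sigma_{\min}$, and its condition number is denoted by $\kappa$. The normalized residual of an invertible $P$ is

$$
\rho(P)=\sigma_{\min}^{-1/2}\max\big\{\|XP-X_\star\|,\ \|YP^{-\top}-Y_\star\|\big\},
$$

and $\rho_F(P)$ is the same quantity with Frobenius norms. We call $Q$ *stationary* if $\tilde X=XQ$ and $\tilde Y=YQ^{-\top}$ satisfy

$$
\tilde X^\top(\tilde X-X_\star)=(\tilde Y-Y_\star)^\top\tilde Y. \tag{4}
$$

Every minimizer of (1) is stationary, whether or not the reference is balanced [1, Lemma 2].

### 2.1 Exact alignment below the threshold

Consider the semidefinite program

$$
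\begin{aligned}
\min_{P,P',W_1,W_2}\quad&\langle X^\top X,W_1\rangle+\langle Y^\top Y,W_2\rangle-2\langle XP,X_\star\rangle-2\langle YP',Y_\star\rangle+\|Z_\star\|_F^2\\
\text{subject to}\quad&\begin{bmatrix}W_1&I\\ I&W_2\end{bmatrix}\succeq\begin{bmatrix}P\\P'\end{bmatrix}\begin{bmatrix}P\\P'\end{bmatrix}^\top ,
\end{aligned}\tag{5}
$$

where all variables are $r\times r$. Requiring equality in the constraint gives (1). We call (5) *exact* if its value is $\operatorname{dist}^2(Z,Z_\star)$.

The point $P=P'=0$, $W_1=W_2=2I$ is strictly feasible. For rational data, the corresponding sublevel set lies in a ball whose radius has polynomial bit length, since $X^\top X$ and $Y^\top Y$ are positive definite. The ellipsoid method [14] therefore finds the value of (5) to additive error $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.

**Theorem 1.** *Suppose that one of the following holds:*

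*(a) some stationary $Q$ has $\rho(Q)<1/2$;*

*(b) some invertible $P$ has $\rho_F(P)<1/2$;*

*(c) some invertible $P$ has $\rho(P)<1/\sqrt5$.*

*Then (5) is exact and has a unique solution, whose first component is the unique minimizer of (1). In case (a), this minimizer is $Q$.*

Part (a) makes the necessary condition of [1] sufficient. Part (b) gives uniqueness at radius $1/2$, where [1] gives existence at radius $1/80$, and it needs no assumption on the singular values of $P$. Part (c) permits Frobenius errors of order $\sqrt{r\sigma_{\min}}$. By example (3), the constant in (a) and (b) cannot be increased.

### 2.2 Hardness above the threshold

Beyond $1/2$, the obstruction applies to every algorithm.

**Theorem 2.** *For every $\varepsilon>0$ there is $c>0$ such that it is NP-hard to approximate $\operatorname{dist}(Z,Z_\star)$ within a factor $1+c$. The inputs are rational and $r$ is part of the input. The claim holds even for instances in which:*

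1. *$\kappa=1$;*
2. *every minimizer $Q$ of (1) has $\rho(Q)\le1/2+\varepsilon$;*
3. *$\|\Pi_X-\Pi_{X_\star}\|\le\varepsilon$ and $\|\Pi_Y-\Pi_{Y_\star}\|\le\varepsilon$.*

Thus the promise "every optimal alignment has $\rho(Q)\le\rho_0$" gives a polynomial-time problem for each $\rho_0<1/2$, and an NP-hard approximation problem for each $\rho_0>1/2$. When $\kappa=1$, the distance used for scaled gradient descent [3] is a scalar multiple of (1), so Theorem 2 applies to it as well.

Padding the hard instances shows that the tractable Frobenius radius cannot grow like any power of the rank, unless P = NP.

**Corollary 1.** *For every $\varepsilon>0$, it is NP-hard to compute $\operatorname{dist}^2(Z,Z_\star)$ to additive error $\sigma_{\min}$, even under the promise $\operatorname{dist}(Z,Z_\star)\le r^\varepsilon\sqrt{\sigma_{\min}}$. Here $\kappa$ is unrestricted.*

### 2.3 Global exactness when the projected reference is balanced

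One cannot replace $\varepsilon$ by zero in item 3 of Theorem 2, unless P = NP.

**Theorem 3.** *If $X_\star^\top\Pi_XX_\star=Y_\star^\top\Pi_YY_\star\succ0$, then (5) is exact. In particular, (5) is exact whenever $\Pi_X=\Pi_{X_\star}$ and $\Pi_Y=\Pi_{Y_\star}$.*

No closeness assumption is needed. Hardness arises because projecting a balanced reference onto slightly different subspaces can make it slightly unbalanced.

## 3 Related Work

The closest results are the alignment lemmas of [1]. Tong, Ma and Chi [3] prove local existence and a first-order condition for their weighted distance, while allowing for multiple minimizers. Cui and Xu [4] turn the first-order condition into a regularizer that vanishes along the aligned iterates. Rank-one alignment was studied locally in the analysis of blind deconvolution [6]. These works use the distance as a Lyapunov function and do not study its complexity.

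Problem (1) is also the Euclidean projection of $Z_\star$ onto a matrix product constraint. Elser [5] introduced this projection as a subroutine for structured factorization and approximated it by an iterative scheme. Projection onto a single bilinear equation, which includes example (3), is worked out in [7]. To our knowledge, the complexity of the matrix case was not known. Our proofs show that, for real square factors, the projection distance is tractable from a balanced invertible pair and hard to approximate from pairs arbitrarily close to $(I,I)$. Shu [9] recently proved NP-hardness of the unbalanced Procrustes problem. That is a different problem, in which the unknown is a rectangular matrix with orthonormal columns.

Several tools below come from earlier work. The certificate in Theorem 1 is the standard Lagrangian one. Cifuentes, Agarwal, Parrilo and Thomas [8] use it to prove local exactness for nearest-point problems on general quadratic varieties; our contribution here is the sharp radius. The link between matrix inequalities and Riccati equations used for Theorem 3 is classical in control theory [10]. Enforcing consistency with expanders is an idea of Papadimitriou and Yannakakis [11]. Deriving expansion from property (T) is due to Margulis [12], and its application to conjugation on matrices appears in [13].

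## 4 Proofs of the Theorems

We first reduce to square factors and prove the two exactness theorems. We then expand the distance near the threshold and reduce Max-Cut to the second-order term. Proofs of the lemmas are in the appendices.

### 4.1 Reduction to square factors

Write $X=U\bar X$ and $Y=V\bar Y$, where $U,V$ have $r$ orthonormal columns. Put

$$
A=U^\top X_\star,\qquad B=V^\top Y_\star,\qquad M=\bar X\bar Y^\top .
$$

The pairs $(F,G)=(\bar XP,\bar YP^{-\top})$ are exactly the square solutions of $FG^\top=M$. Hence

$$
\operatorname{dist}^2(Z,Z_\star)=\phi(A,B,M)+\|Z_\star\|_F^2-\|A\|_F^2-\|B\|_F^2, \tag{6}
$$

where

$$
\phi(A,B,M)=\min_{FG^\top=M}\ \|F-A\|_F^2+\|G-B\|_F^2. \tag{7}
$$

Stationarity reads $F^\top(F-A)=(G-B)^\top G$. Up to the constant in (6), program (5) becomes

$$
\min\ \|F-A\|_F^2+\|G-B\|_F^2+\operatorname{tr}\Xi
\quad\text{subject to}\quad FG^\top+\Xi_{12}=M,\quad \Xi\succeq0. \tag{8}
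$$

Here $F=\bar XP$ and $G=\bar YP'$. The $2r\times2r$ matrix $\Xi$ is the slack in (5) after congruence by $\operatorname{diag}(\bar X,\bar Y)$.

**Lemma 1 (Optimality conditions).** *Problem (8) has a solution. A feasible triple is optimal if and only if there is a matrix $L$ such that*

$$
\Omega:=\begin{bmatrix}I&L\\L^\top&I\end{bmatrix}\succeq0,\qquad \Omega\,[F;G]=[A;B],\qquad \Omega\,\Xi=0. \tag{9}
$$

*If $\|L\|<1$, the solution is unique and has $\Xi=0$.*

Given a solution, rotate the bases $U,V$ so that $L=\operatorname{diag}(I_k,L_2)$ with $\|L_2\|<1$. For $F,G,A,B$, let subscripts 1 and 2 denote the first $k$ rows and the last $r-k$ rows. The kernel of $\Omega$ is $\{[u;0;-u;0]:u\in\mathbb R^k\}$. So (9) gives

$$
F_1+G_1=A_1=B_1,\qquad FG^\top=M+\operatorname{diag}(\Upsilon,0) \tag{10}
$$

for some $k\times k$ matrix $\Upsilon\succeq0$.

### 4.2 Proof of Theorem 1

**Cases (a) and (b).** In both cases there is a stationary $Q$ with

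$$
\|\tilde X-X_\star\|+\|\tilde Y-Y_\star\|<\sqrt{\sigma_{\min}}. \tag{11}
$$

This is immediate in (a). In (b) we have $\operatorname{dist}^2<\sigma_{\min}/2$, and for an optimal $Q$ the left side of (11) is at most $\sqrt2\operatorname{dist}$.

Let $(F,G)$ correspond to $Q$, and set $L=(A-F)G^{-1}$. Then $F+LG=A$. The transpose of the stationarity condition gives $L^\top F+G=B$. By (11) and Weyl's inequality,

$$
\|L\|\le\frac{\|\tilde X-X_\star\|}{\sqrt{\sigma_{\min}}-\|\tilde Y-Y_\star\|}<1.
$$

Lemma 1 shows that $(F,G,0)$ is the unique solution of (8), which proves all the claims.

**Case (c).** Take a solution in the form (10). By Lemma 1 it suffices to show $k=0$. Suppose $k\ge1$, and let $w$ be the common first row of $A$ and $B$. The first rows of $F$ and $G$ sum to $w$, so

$$
M_{11}\le(FG^\top)_{11}\le\|w\|^2/4 .
$$

Let $\delta=\rho(P)\sqrt{\sigma_{\min}}$. Since $(I-\Pi_X)X_\star=(I-\Pi_X)(X_\star-XP)$, we have $A^\top A\succeq(\sigma_{\min}-\delta^2)I\succ4\delta^2I$. As $A$ is square, it follows that $\|w\|>2\delta$. The first rows of $\bar XP$ and $\bar YP^{-\top}$ are $w+p$ and $w+p'$ with $\|p\|,\|p'\|\le\delta$. Therefore

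$$
M_{11}=\langle w+p,w+p'\rangle=\tfrac12\|w+p+p'\|^2+\tfrac12\big(\|w\|^2-\|p\|^2-\|p'\|^2\big)>\|w\|^2/4,
$$

a contradiction. ∎

### 4.3 Proof of Theorem 3

We use the following classical fact [15]. For any real square matrix $H$, any $W\succ0$ and any $\Upsilon\succeq0$, the Riccati equation

$$
H^\top\Theta+\Theta H-\Theta W\Theta+\Upsilon=0 \tag{12}
$$

has a real symmetric solution $\Theta$.

The hypothesis says that $A^\top A=B^\top B\succ0$. Take a solution of (8) in the form (10). If $k=0$, then $\Xi=0$ and we are done. Otherwise, $A_1=B_1$ implies $A_2^\top A_2=B_2^\top B_2$. So $A_2$ and $B_2$ have a common $k$-dimensional kernel, with an orthonormal basis $V_0\in\mathbb R^{r\times k}$.

By (9), $F_2+L_2G_2=A_2$ and $L_2^\top F_2+G_2=B_2$. Since $\|L_2\|<1$, these equations give $F_2V_0=G_2V_0=0$. The matrix $A_0=A_1V_0$ is invertible because $A$ is.

For a symmetric $\Theta$, make the replacement

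$$
F_1\leftarrow F_1+\Theta A_0^{-\top}V_0^\top,\qquad G_1\leftarrow G_1-\Theta A_0^{-\top}V_0^\top .
$$

This leaves $\Omega[F;G]$ unchanged, and it alters only the leading $k\times k$ block of $FG^\top$. Using $G_1V_0=A_0-F_1V_0$, the change in that block is

$$
H^\top\Theta+\Theta H-\Theta(A_0A_0^\top)^{-1}\Theta,\qquad H=\tfrac12I-(F_1V_0A_0^{-1})^\top .
$$

By (12), we can choose $\Theta$ to make this change equal to $-\Upsilon$. The new pair satisfies $FG^\top=M$, and it satisfies (9) with $\Xi=0$. It is therefore feasible for (7) and optimal for (8). ∎

### 4.4 A second-order expansion near the threshold

Fix a rational $d\in(0,d_0]$, where $d_0\le1/100$ is a sufficiently small absolute constant. Let $r=5n$ and

$$
D=\operatorname{diag}(dI_n,2dI_n,\dots,5dI_n),\qquad \bar X=\frac{I+D}2,\qquad \bar Y=\frac{I-D}2,\qquad M=\frac{I-D^2}4 .
$$

Take $A=I+\Delta$ and $B=I-\Delta$. Here $\Delta$ is symmetric, with $n\times n$ blocks $\Delta_{ab}$, and $\Delta_{aa}=0$ for every $a$.

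For a feasible pair in (7), put $T=F+G-I$ and $S=F-G$. Since $\langle F,G\rangle=\operatorname{tr}M$, identity (2) generalizes to

$$
\|F-A\|_F^2+\|G-B\|_F^2=c_0+\|T\|_F^2-2\langle\Delta,S\rangle,\qquad c_0=r-2\operatorname{tr}M+2\|\Delta\|_F^2. \tag{13}
$$

Let $\mathcal J$ be the set of block-diagonal reflections $J=\operatorname{diag}(J_1,\dots,J_5)$. When $\Delta=0$, each $J\in\mathcal J$ gives a minimizer

$$
F_J=\frac{I+DJ}{2},\qquad G_J=\frac{I-DJ}{2}.
$$

The next three lemmas describe how a small $\Delta$ selects among these minimizers. None of the constants depends on $n$.

**Lemma 2 (Localization).** *If $\|\Delta\|\le d$, every minimizer of (7) satisfies $\|F-I/2\|\le Cd^{1/3}$ and $\|G-I/2\|\le Cd^{1/3}$.*

**Lemma 3 (Rounding).** *If $FG^\top=M$ and $\|T\|,\|S\|\le1$, then some $J\in\mathcal J$ satisfies $\|S-DJ\|_F\le106\,\|T\|_F/d$.*

**Lemma 4 (Expansion).** *There are a constant $K$ and rational weights $w_{ab}\ge1$, all depending only on $d$, with the following property. Define*

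$$
\mathcal E_\Delta(J)=\sum_{a<b}w_{ab}\,\|J_a\Delta_{ab}+\Delta_{ab}J_b\|_F^2 .
$$

*If $\|\Delta\|\le1/K$, then*

$$
\Big|\phi(A,B,M)-\phi_0-\min_{J\in\mathcal J}\mathcal E_\Delta(J)\Big|\le K\|\Delta\|^3r,
$$

*where $\phi_0$ is computable in polynomial time from rational $\Delta$.*

### 4.5 Encoding a graph with five reflections

If the $J_a$ were scalars, $\mathcal E_\Delta$ would be a weighted count of uncut edges. Using one block per vertex, however, would make $K$ grow with the graph, and the constant approximation gap would be lost. We keep five blocks and force each reflection to be nearly diagonal. Two published results are needed.

**Fact 1** [17]. There is $\alpha>0$ such that it is NP-hard to estimate the maximum cut of a $\nu$-vertex graph of maximum degree three to additive error $\alpha\nu$.

**Fact 2** (Property (T) of $\mathrm{SL}_3(\mathbb Z)$, see [16]). For each finite generating set $\{\gamma_a\}$ of $\mathrm{SL}_3(\mathbb Z)$, there is a constant $C$ with the following property. In every finite-dimensional orthogonal representation, every vector $v$ lies within $C\max_a\|\gamma_av-v\|$ of an invariant vector.

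We use two generators: $\gamma_1=I+e_1e_2^\top$ and the cyclic permutation matrix $\gamma_2$. Conjugates of $\gamma_1$ by powers of $\gamma_2$, together with their commutators, give all six elementary matrices.

Take a graph as in Fact 1 with $\nu$ large. For $x\in\{\pm1\}^\nu$, let $u(x)$ be the number of edges $ij$ with $x_i=x_j$, and let $u_\star=\min_xu(x)\le3\nu/2$.

By the prime number theorem, there are distinct primes $p_1,\dots,p_\nu\in(\nu^2,2\nu^2]$. Let $\mathcal P_i$ be the set of points of the projective plane over $\mathbb F_{p_i}$. With $q=\nu^4$ we have $q\le|\mathcal P_i|\le7q$. Index the coordinates of $\mathbb R^n$ by the disjoint union of the $\mathcal P_i$, so that $n\le7q\nu$.

The group $\mathrm{SL}_3(\mathbb Z)$ permutes each $\mathcal P_i$. Let $\pi_1,\pi_2$ be the $n\times n$ permutation matrices of $\gamma_1,\gamma_2$, and let $\pi_3=I$. Write $\Lambda_x$ for the diagonal matrix that equals $x_i$ on $\mathcal P_i$. It commutes with every $\pi_a$.

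**Lemma 5 (Rigidity).** *For every $n\times n$ reflection $J'$, some $x\in\{\pm1\}^\nu$ satisfies*

$$
\|J'-\Lambda_x\|_F\le C\max_{a=1,2}\|J'\pi_a-\pi_aJ'\|_F+2\sqrt\nu .
$$

Label $q$ points of each $\mathcal P_i$ by $1,\dots,q$. For each edge $ij$, join the equally labeled points of $\mathcal P_i$ and $\mathcal P_j$. The resulting adjacency matrix $\Gamma_0$ satisfies

$$
\|\Gamma_0\|\le3,\qquad \|\Lambda_x\Gamma_0+\Gamma_0\Lambda_x\|_F^2=8q\,u(x). \tag{14}
$$

For an integer $\ell\ge1$, let $\Gamma$ be the symmetric $5\times5$ block matrix whose only nonzero blocks on or above the diagonal are

$$
\Gamma_{a4}=\ell I,\qquad \Gamma_{a5}=\ell\pi_a\quad(a=1,2,3),\qquad \Gamma_{45}=\Gamma_0 .
$$

Write $w=w_{45}$ and $\mathcal E_\star=\min_{J\in\mathcal J}\mathcal E_\Gamma(J)$. We claim that

$$
0\le u_\star-\frac{\mathcal E_\star}{8wq}\le C\nu\Big(\frac{\sqrt w}{\ell}+\frac1{\sqrt q}\Big). \tag{15}
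$$

For the first inequality, take an optimal $x$ and set $J_4=J_5=\Lambda_x$ and $J_1=J_2=J_3=-\Lambda_x$. Only the $(4,5)$ term of $\mathcal E_\Gamma$ remains, so $\mathcal E_\star\le8wqu_\star\le12wq\nu$.

For the second inequality, let $J$ attain $\mathcal E_\star$, and put

$$
\xi^2=\sum_{a=1}^3\Big(\|J_a+J_4\|_F^2+\|J_a\pi_a+\pi_aJ_5\|_F^2\Big).
$$

All weights are at least one, so $\xi^2\le12wq\nu/\ell^2$. The triangle inequality gives $\|J_4\pi_a-\pi_aJ_5\|_F\le2\xi$. Taking $a=3$ gives $\|J_4-J_5\|_F\le2\xi$, and hence $\|J_4\pi_a-\pi_aJ_4\|_F\le4\xi$. By Lemma 5, both $J_4$ and $J_5$ are within $C(\xi+\sqrt\nu)$ of a single $\Lambda_x$. Then (14) yields

$$
\sqrt{8qu_\star}\le\|\Lambda_x\Gamma_0+\Gamma_0\Lambda_x\|_F\le\sqrt{\mathcal E_\star/w}+C(\xi+\sqrt\nu).
$$

Both $\sqrt{8qu_\star}$ and $\sqrt{\mathcal E_\star/w}$ are at most $\sqrt{12q\nu}$. Their squares therefore differ by at most $C\sqrt{q\nu}\,(\xi+\sqrt\nu)$, which proves (15).

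### 4.6 Proof of Theorem 2

**Constructing the instance.** The matrix $\Gamma$ is symmetric and has nonnegative integer entries. Its row sums are at most $\lambda=3\ell+3$, so $\|\Gamma\|\le\lambda$. Moreover,

$$
\lambda^2I-\Gamma^2=\sum_{i<j}(\Gamma^2)_{ij}(e_i-e_j)(e_i-e_j)^\top+\sum_i\Big(\lambda^2-\sum_j(\Gamma^2)_{ij}\Big)e_ie_i^\top ,
$$

and all the coefficients are nonnegative integers. Listing these vectors as rows, with multiplicity, gives an integer matrix $\Psi$ with at most $\lambda^2r$ rows and $\Psi^\top\Psi=\lambda^2I-\Gamma^2$.

For a small rational $\theta>0$, define

$$
X_\star=\begin{bmatrix}I+\theta^2\Gamma\\ \theta(I-\Gamma)\\ \theta\Psi\\ \theta^2\Psi\end{bmatrix},\quad
Y_\star=\begin{bmatrix}I-\theta^2\Gamma\\ \theta(I+\Gamma)\\ \theta\Psi\\ \theta^2\Psi\end{bmatrix},\quad
X=\frac12\begin{bmatrix}I+D\\0\\0\\0\end{bmatrix},\quad
Y=\frac12\begin{bmatrix}I-D\\0\\0\\0\end{bmatrix}.
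$$

Its square reduction is the instance of Section 4.4 with $\Delta=\theta^2\Gamma$. We take $\theta$ small enough that $\theta\lambda\le1/2$ and $\|\Delta\|\le\min\{d,1/K\}$.

**Verifying the three properties.** Direct multiplication gives

$$
X_\star^\top X_\star=Y_\star^\top Y_\star=(1+\theta^2)(1+\theta^2\lambda^2)I .
$$

So the reference is balanced, $\kappa=1$, and $1\le\sigma_{\min}\le2$. Both $X_\star$ and $Y_\star$ are within $C\theta\lambda$ of $[I;0;0;0]$ in spectral norm. Hence both projector differences are at most $C\theta\lambda$. By Lemma 2, every optimal alignment satisfies

$$
\rho(Q)\le\tfrac12+Cd^{1/3}+C\theta\lambda. \tag{16}
$$

**Recovering the cut.** We have $\mathcal E_\Delta=\theta^4\mathcal E_\Gamma$ and $r\le35q\nu$. Combining (6), Lemma 4 and (15) gives a polynomial-time computable $\beta$ with

$$
\left|\frac{\operatorname{dist}^2(Z,Z_\star)-\beta}{8wq\theta^4}-u_\star\right|\le C\nu\Big(\frac{\sqrt w}{\ell}+\frac1{\sqrt q}+K\theta^2\lambda^3\Big). \tag{17}
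$$

First choose $d$ so that $Cd^{1/3}\le\varepsilon/2$ in (16). This fixes $w$ and $K$. Next choose $\ell$ large, and then $\theta$ small, so that $C\theta\lambda\le\varepsilon/2$ and the right side of (17) is at most $\alpha\nu/2$ for all large $\nu$. These choices depend only on $\varepsilon$. The construction therefore takes polynomial time, and properties 1–3 hold.

By (17), there is $c'=c'(\varepsilon)>0$ such that an estimate of $\operatorname{dist}^2$ with additive error $c'r$ determines $u_\star$, and hence the maximum cut, to additive error $\alpha\nu$. Taking $P=I$ shows $\operatorname{dist}^2\le Cr$. So for small enough $c$, a $(1+c)$-approximation of the distance provides such an estimate. Fact 1 completes the proof. ∎

## 5 Conclusions

For full-rank factors and a balanced reference, the alignment theory of [1] extends to aligned spectral-norm residuals below $\sqrt{\sigma_{\min}}/2$. In that range the first-order condition is sufficient, the alignment is unique, and a semidefinite program is exact. Just beyond it, uniqueness can fail and approximation is NP-hard. Thus, unless P = NP, the efficient global solution of the orthogonal Procrustes problem has no counterpart for invertible transforms. Two related thresholds remain open.

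- *Non-stationary alignments.* Suppose only that some invertible $P$ has $\rho(P)\le\rho_0$. Our results place the computational threshold for $\rho_0$ in $[1/\sqrt5,1/2]$, but do not determine it.
- *Frobenius neighborhoods.* The radius $\rho_F=1/2$ is sharp for uniqueness, while Corollary 1 gives hardness at radius $r^\varepsilon$. We do not know the complexity at a large constant radius.

## Appendix A. Proof of Lemma 1

Let $E=[F;G]$ and $W=EE^\top+\Xi$. In the variables $(E,W)$, problem (8) minimizes an affine function over the convex set $\{W\succeq EE^\top\}$, subject to $W_{12}=M$. Its sublevel sets are compact, so a solution exists.

There is a strictly feasible point: take $E=0$ and let the diagonal blocks of $W$ be large multiples of $I$. By Slater's theorem, a feasible point is optimal exactly when it minimizes the Lagrangian for some multiplier $2L$. Up to a constant, the Lagrangian is

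$$
\langle\Omega,\Xi\rangle+\langle E,\Omega E\rangle-2\langle E,[A;B]\rangle,
$$

with $E$ free and $\Xi\succeq0$. A point minimizes it exactly when (9) holds. If $\|L\|<1$, then $\Omega\succ0$, so the minimizer is unique and has $\Xi=0$. Every solution of (8) minimizes this same Lagrangian, which gives uniqueness. ∎

## Appendix B. Proof of Lemma 2

The matrices $\bar X,\bar Y$ are within $3d$ of $I/2$, and $A,B$ are within $d$ of $I$. Write a minimizer as $F=\bar XP$, $G=\bar YP^{-\top}$.

Let $s$ be a singular value of $P$, with unit singular vectors $u,z$, so that $Pz=su$ and $P^{-\top}z=s^{-1}u$. Stationarity gives

$$
\|Fz\|^2-\langle Fz,Az\rangle=\|Gz\|^2-\langle Gz,Bz\rangle .
$$

If $s\ge1$, it follows that

$$
\tfrac14(s^2-s^{-2})-\tfrac12(s-s^{-1})\langle u,z\rangle\le Cds^2 .
$$

Since $\langle u,z\rangle\le1$, the left side is at least

$$
\frac{(s+1)(s-1)^3}{4s^2}\ge\frac{s^2}{4}\Big(1-\frac1s\Big)^3 .
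$$

Thus $s=1+O(d^{1/3})$. The case $s<1$ follows by exchanging the two factors. So $F$ and $G$ are both within $O(d^{1/3})$ of $\hat P/2$, where $\hat P$ is the orthogonal polar factor of $P$.

For every orthogonal $R'$, the pair $(FR',GR')$ is feasible. Hence $R'=I$ maximizes $\langle R',H\rangle$, where $H=F^\top A+G^\top B$. This forces $H$ to be symmetric and positive semidefinite. Since $\|H-\hat P^\top\|=O(d^{1/3})$, all singular values of $H$, and therefore all its eigenvalues, are $1+O(d^{1/3})$. Consequently $H$ and $\hat P$ are both within $O(d^{1/3})$ of $I$. ∎

## Appendix C. Proof of Lemma 3

Let $\tau=\|T\|_F$. The constraint is $(I+T+S)(I+T-S)^\top=I-D^2$. Its symmetric and skew-symmetric parts are

$$
SS^\top-D^2=T+T^\top+TT^\top,\qquad S-S^\top=TS^\top-ST^\top .
$$

For $\bar S=(S+S^\top)/2$, these give $\|S-\bar S\|_F\le\tau$ and

$$
\|\bar S^2-D^2\|_F\le\|\bar S^2-SS^\top\|_F+3\tau\le5\tau .
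$$

Let $|\bar S|=(\bar S^2)^{1/2}$. The self-adjoint map $H\mapsto|\bar S|H+HD$ has all eigenvalues at least $d$, and it sends $|\bar S|-D$ to $\bar S^2-D^2$. Hence $\||\bar S|-D\|_F\le5\tau/d$.

The reflection $J'=\operatorname{sign}(\bar S)$ commutes with $|\bar S|$, so $\|J'D-DJ'\|_F\le10\tau/d$. Distinct eigenvalues of $D$ differ by at least $d$. Thus $J'$ is within $10\tau/d^2$ of its block-diagonal part $J''$ in Frobenius norm.

Set $J=\operatorname{sign}(J'')\in\mathcal J$. It is a nearest orthogonal matrix to $J''$, so $\|J-J'\|_F\le20\tau/d^2$. Since $\bar S=J'|\bar S|$ and $DJ=JD$,

$$
\|S-DJ\|_F\le\tau+\frac{5\tau}d+5d\cdot\frac{20\tau}{d^2}\le\frac{106\,\tau}{d}. \qquad ∎
$$

## Appendix D. Proof of Lemma 4

In this proof, $K$ denotes constants that depend only on $d$.

**An exact identity.** Fix $J\in\mathcal J$, and diagonalize it by a block-diagonal orthogonal change of basis. Then $DJ=\operatorname{diag}(s_i)$ with $s_i\in\{\pm d,\dots,\pm5d\}$. The diagonal entries of $F_J$ and $G_J$ are $f_i=(1+s_i)/2$ and $g_i=(1-s_i)/2$.

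For indices $i,j$ in different blocks we have $|s_i+s_j|\ge d$, and we define

$$
R_{ij}=\frac{2+s_j(s_i-s_j)}{s_i+s_j}\Delta_{ij},\qquad
N_{ij}=-\frac{2(2-s_i+s_j)}{s_i+s_j}\Delta_{ij},\qquad
H_{ij}=\frac{2(f_jR_{ij}+g_iR_{ji})}{s_i+s_j}.
$$

All other entries are zero. Each of these matrices is obtained from $\Delta$ by rescaling at most $100$ submatrices by factors bounded in terms of $d$. Hence $\|R\|,\|N\|,\|H\|\le K\|\Delta\|$.

Using $\Delta_{ij}=\Delta_{ji}$ and $f_if_j-g_ig_j=(s_i+s_j)/2$, one checks entrywise that

$$
R+NG_J=\Delta,\qquad R+N^\top F_J=-\Delta,\qquad F_JH-G_JH^\top=R. \tag{18}
$$

For a feasible pair, write $F=F_J+F'$ and $G=G_J+G'$. Then

$$
T=F'+G',\qquad S-DJ=F'-G',\qquad F'G_J+F_JG'^\top=-F'G'^\top .
$$

Since $\langle\Delta,DJ\rangle=0$, the first two identities in (18) give

$$
\langle\Delta,S\rangle=\langle R,T\rangle+\langle N,F'G_J+F_JG'^\top\rangle=\langle R,T\rangle-\langle N,F'G'^\top\rangle .
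$$

By (13), the objective of (7) therefore equals

$$
c_0+\|T\|_F^2-2\langle R,T\rangle+2\langle N,F'G'^\top\rangle. \tag{19}
$$

**Upper bound.** For any $J\in\mathcal J$, take the feasible pair $F=F_J(I+H)$, $G=G_J(I+H)^{-\top}$. For small $\|\Delta\|$ we have $\|F'\|,\|G'\|\le K\|\Delta\|$. The third identity in (18) gives $\|T-R\|\le K\|\Delta\|^2$. So (19) yields

$$
\phi\le c_0-\|R\|_F^2+K\|\Delta\|^3r .
$$

**Lower bound.** Take a minimizer of (7). For $d_0$ small, Lemma 2 gives $\|T\|,\|S\|\le1$. Choose $J$ by Lemma 3, so that $\|F'\|_F,\|G'\|_F\le K\|T\|_F$. We have $|\langle N,F'G'^\top\rangle|\le\|N\|\|F'\|_F\|G'\|_F$. Hence (19) gives

$$
\phi-c_0\ge(1-K\|\Delta\|)\|T\|_F^2-2\|R\|_F\|T\|_F\ge-\frac{\|R\|_F^2}{1-K\|\Delta\|}.
$$

Since $\|R\|_F^2\le K\|\Delta\|^2r$, the two bounds together show

$$
\Big|\phi-c_0+\max_{J\in\mathcal J}\|R\|_F^2\Big|\le K\|\Delta\|^3r. \tag{20}
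$$

**Evaluating $\|R\|_F^2$.** Averaging the $(i,j)$ and $(j,i)$ terms gives $\|R\|_F^2=\sum\psi(s_i,s_j)\Delta_{ij}^2$. The sum runs over indices in different blocks, and

$$
\psi(s,t)=\frac{8-4(s-t)^2+(s-t)^2(s^2+t^2)}{2(s+t)^2}=\psi(-s,-t).
$$

For $1\le a<b\le5$, put $\psi^\pm_{ab}=\psi(ad,\pm bd)$ and $w_{ab}=(\psi^-_{ab}-\psi^+_{ab})/2$. The numerator of $\psi$ lies in $[7.96,8]$ because $d\le1/100$. Also $a+b\ge\frac32(b-a)$ and $b-a\le4$. Therefore

$$
w_{ab}\ge\frac{3.98-16/9}{2d^2(b-a)^2}\ge\frac1{16d^2}\ge1 .
$$

The matrix $J_a\Delta_{ab}+\Delta_{ab}J_b$ has entry $2\Delta_{ij}$, up to sign, when $s_i$ and $s_j$ have the same sign, and entry zero otherwise. Consequently

$$
\|R\|_F^2=2\sum_{a<b}\psi^-_{ab}\|\Delta_{ab}\|_F^2-\mathcal E_\Delta(J).
$$

The right side is invariant under the change of basis. Substituting it into (20) proves the lemma, with $\phi_0=c_0-2\sum_{a<b}\psi^-_{ab}\|\Delta_{ab}\|_F^2$. ∎

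## Appendix E. Proof of Lemma 5

Elementary matrices generate each $\mathrm{SL}_3(\mathbb F_{p_i})$. By the Chinese remainder theorem, $\mathrm{SL}_3(\mathbb Z)$ therefore maps onto $\prod_i\mathrm{SL}_3(\mathbb F_{p_i})$. Each factor acts doubly transitively on $\mathcal P_i$. So the orbits on ordered pairs of coordinates are the diagonal of each $\mathcal P_i\times\mathcal P_i$, its off-diagonal part, and the sets $\mathcal P_i\times\mathcal P_j$ for $i\ne j$.

It follows that every matrix invariant under conjugation has the form $\Lambda+W$. Here $\Lambda$ is diagonal and constant on each $\mathcal P_i$, and $W$ is constant on each $\mathcal P_i\times\mathcal P_j$. Let $\zeta=\max_a\|J'\pi_a-\pi_aJ'\|_F$. Fact 2, applied to the conjugation action, gives such a matrix with $\|J'-\Lambda-W\|_F\le C\zeta$.

Let $\Pi$ project onto the orthogonal complement of the $\nu$ indicator vectors of the sets $\mathcal P_i$. Then $W\Pi=0$, and $\Pi$ commutes with $\Lambda$. Thus

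$$
\|J'-\Lambda\Pi\|_F\le\|J'(I-\Pi)\|_F+\|(J'-\Lambda-W)\Pi\|_F\le\sqrt\nu+C\zeta .
$$

Define $x$ by $\Lambda_x=\operatorname{sign}(\Lambda)$. Since $\Lambda_x\Lambda\Pi\succeq0$, the matrix $\Lambda_x$ is an orthogonal polar factor of $\Lambda\Pi$. It is therefore at least as close to $\Lambda\Pi$ as $J'$ is. The triangle inequality finishes the proof. ∎

## Appendix F. Proof of Corollary 1

Take an instance from Section 4.6, with the tolerance of Theorem 2 fixed at $1/10$, and call its rank $r_0$. We showed that estimating its squared distance to additive error $c'r_0$ is NP-hard, and that the squared distance is $O(r_0)$.

Replace each of $X,Y,X_\star,Y_\star$ by its direct sum with $tI_p$, where $t=r_0^3$ and $p=r_0^{\lceil1/\varepsilon\rceil}$. The reference stays balanced. Neither $\sigma_{\min}\in[1,2]$ nor the constant in (6) changes. Let

$$
\phi'=\phi(A\oplus tI,\ B\oplus tI,\ M\oplus t^2I).
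$$

Block-diagonal pairs show that $\phi'\le\phi$. So the promise holds for large $r_0$, with $r=r_0+p$.

Let $(F,G)$ attain $\phi'$, and partition both matrices according to the direct sum. The blocks $F_{11},G_{11},G_{12},G_{21}$ and $G_{22}-tI$ all have Frobenius norm $O(\sqrt{r_0})$. The off-diagonal constraint $F_{11}G_{21}^\top+F_{12}G_{22}^\top=0$ then gives $\|F_{12}\|_F=O(r_0/t)$. Hence

$$
\|F_{11}G_{11}^\top-M\|_F=\|F_{12}G_{12}^\top\|_F=O(r_0^{3/2}/t).
$$

Because $\|M^{-1}\|=O(1)$, the matrix $\hat F=M(F_{11}G_{11}^\top)^{-1}F_{11}$ is well defined, and $\|\hat F-F_{11}\|_F=O(r_0^2/t)$. The pair $(\hat F,G_{11})$ is feasible for the unpadded problem, so

$$
\phi\le\phi'+O(r_0^{5/2}/t)=\phi'+O(r_0^{-1/2}).
$$

An estimate of the padded squared distance with error $\sigma_{\min}$ therefore estimates the original squared distance with error $O(1)$. This is below $c'r_0$ for large $r_0$. ∎
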